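# The State Dimension of Capacity-Constrained Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacity constraint limits the information in an agent's state, but not the number of its coordinates. We ask how many coordinates an optimal linear Gaussian agent needs in steady-state, capacity-constrained linear-quadratic-Gaussian (LQG) prediction. We prove a dichotomy for almost every system with at least as many observations as latent coordinates, at all but countably many capacities. If reverse water-filling can be updated incrementally, the latent dimension suffices. Otherwise no finite dimension suffices, and coming within $\delta$ of the best linear Gaussian loss takes dimension $\Theta(\log(1/\delta))$. With two or more latent coordinates, small capacities fall in the second case. The proof rests on a Fuchsian differential equation for the weights of the best linear agent.

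## 1 Introduction

A continual learner compresses its past into a state. The size of that state can be measured by the information it carries or by the number of its coordinates. One expects the two to move together, so that an agent allowed less information can make do with fewer coordinates.

This paper tests that expectation in the model of Wen, Precup, Van Roy and Singh (2025). An agent predicts a latent Gauss–Markov vector $\theta_t\in\mathbb R^d$. It updates its state $S_t$ incrementally, and the information that $S_t$ carries about the observation history $H_t$ must satisfy

$$\mathbb I(S_t;H_t)\le B .$$

Without this constraint, the $d$ coordinates of the Kalman estimate suffice. Wen et al. give conditions under which a noisy projection of that estimate, chosen by reverse water-filling, is optimal under the constraint. Their agent has at most $d$ coordinates and drops them as $B$ decreases. They ask whether the finite-horizon form of their conditions is necessary, and their coupled example has a range of capacities in which the steady-state conditions fail.

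We show that, generically, the required dimension jumps from $d$ to infinity as soon as the steady-state conditions fail. Every finite-dimensional linear Gaussian agent is then beaten by a larger one of the same capacity, and the loss still to be gained at dimension $r$ is $e^{-\Theta(r)}$. Thus the conditions are generically necessary for a finite-dimensional linear Gaussian agent to be optimal. For $d\ge2$ they generically fail at all small capacities.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 relaxes it by removing the limit on dimension. Section 5 derives a differential equation for the relaxed optimum, and Section 6 studies its rational solutions. Section 7 proves the dichotomy (Theorem 9) and applies it to an example. Section 8 concludes.

## 2 Literature review

The capacity constraint comes from Kumar et al. (2023), and its LQG form from Wen et al. (2025). Related information costs lead to finite-dimensional solutions. Fox and Tishby (2016) charge $\mathbb I(S_{t-1},Y_t;S_t)$ and show that the dimension of the plant always suffices for linear controllers. In Gaussian sequential rate-distortion theory, the optimum is a linear sensor followed by a Kalman filter (Tanaka et al., 2017).

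Keeping a statistic current can take more memory than describing it. Feng and Meng (2026) show this for finite-state predictors, and Jenkinson Alvarez (2026) for the state dimension of exact ridge regression.

Non-rational optima are known in other linear problems. Examples are mixed $H_2/H_\infty$ control (Megretski, 1994), linear source-channel coding (Johannesson et al., 2012) and distributionally robust filtering (Kargin et al., 2024). These are the closest results in spirit, but their constraints differ from ours and they do not apply here.

We borrow three ideas. The normal form in Section 4 is the shift model of a contraction (Sz.-Nagy and Foias, 1970). The principle that very fast rational approximation forces single-valuedness is due to Gonchar (1972). Appendix B removes singular points by a Schlesinger transformation (Jimbo and Miwa, 1981).

## 3 Problem Formulation

### 3.1 Steady-state prediction

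Consider the stationary Gaussian system

$$\theta_{t+1}=A\theta_t+\omega_t,\qquad Y_t=C\theta_t+\nu_t\in\mathbb R^m,\qquad t\in\mathbb Z .$$

We assume that $A$ has spectral radius $\rho(A)<1$, that the independent white noises have covariances $\Sigma_\omega,\Sigma_\nu\succ0$, and that $\operatorname{rank}C=d$. Let $H_t=(Y_s)_{s\le t}$. The spectral density of $Y$ is bounded above and bounded away from zero. Information is in nats, and matrix norms are Frobenius norms.

Write $\Sigma=\operatorname{Cov}[\theta_t]$, $M=\operatorname{Cov}[\theta_t|H_t]$ and $P=AMA^\top+\Sigma_\omega$. The Kalman estimate $x_t=\mathbb E[\theta_t|H_t]$ satisfies

$$x_t=Kx_{t-1}+LY_t,\qquad L=PC^\top(CPC^\top+\Sigma_\nu)^{-1},\qquad K=(I-LC)A,$$

with $\rho(K)<1$. Its covariance $\Lambda=\Sigma-M$ is positive definite, because $\mathbb E[x_tY_t^\top]=\Sigma C^\top$ has rank $d$.

### 3.2 Linear Gaussian agents

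An *agent of dimension $r$* has a stationary state

$$S_t=\Phi S_{t-1}+\Gamma Y_t+n_t\in\mathbb R^r,\qquad \rho(\Phi)<1,$$

where $n_t$ is white Gaussian noise, possibly degenerate, independent of the environment. It predicts $\mathbb E[\theta_t|S_t]$. Its mean squared error is $\operatorname{tr}M+\operatorname{tr}\Delta$, where $\Delta=\operatorname{Cov}[x_t|S_t]$. We call $\ell=\operatorname{tr}\Delta$ its *loss* and $\mathbb I(S_t;H_t)$ its *capacity*.

Fix $B>0$. Let $\ell_r$ be the infimum of the loss over agents of dimension at most $r$ and capacity at most $B$, and let $\ell_\infty=\lim_r\ell_r$.

Set $\mu_B=(e^{-2B}\det\Lambda)^{1/d}$ and $J_B=\mu_B^{-1}I-\Lambda^{-1}$. Consider the condition

$$J_B\succ0\quad\text{and}\quad K^\top J_BK\preceq J_B. \tag{WF}$$

This is the condition of Wen et al. (2025, Section 6.2) in the case where water-filling gives capacity to all $d$ directions. Under (WF), their agent can be written with $\Phi=K$, $\Gamma=L$ and $\operatorname{Cov}[n_t]=J_B^{-1}-KJ_B^{-1}K^\top$. It has capacity $B$ and $\Delta=\mu_BI$. It meets the Gaussian distortion-rate bound, so it is optimal even among nonlinear agents.

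## 4 Agents without a dimension limit

A *bank* is a sequence $f=(f_k)_{k\ge0}$ of real matrices, with $m$ columns and countably many rows, such that

$$\|f\|^2=\sum_k(k+1)\|f_k\|^2<\infty .$$

Its state is $S_t=(S_{t,k})_{k\ge0}$, where

$$S_{t,k}=X_{t,k}+\xi_{t+k},\qquad X_{t,k}=\sum_{j\ge0}f_{k+j}Y_{t-j},$$

and $\xi$ is standard white Gaussian noise independent of the environment. The update is incremental, since $S_{t,k}=S_{t-1,k+1}+f_kY_t$. Each register starts as noise, accumulates observations, and is discarded after its index reaches zero.

Let $\Sigma_X=\operatorname{Cov}[X_t]$ and $\Sigma_{Xx}=\mathbb E[X_tx_t^\top]$. By the bounds on the spectral density, $\operatorname{tr}\Sigma_X$ lies between two positive multiples of $\|f\|^2$. The capacity and loss are

$$\mathcal I(f)=\tfrac12\log\det(I+\Sigma_X),\qquad \ell(f)=\operatorname{tr}\Lambda-\operatorname{tr}\Sigma_{Xx}^\top(I+\Sigma_X)^{-1}\Sigma_{Xx}.$$

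Both are smooth, with derivatives bounded on bounded sets. Both are unchanged by a *rotation*, meaning one linear isometry applied to all columns of all the $f_k$.

If $\ell(f)<\operatorname{tr}\Lambda$, then for $s>0$ the function $\mathcal I(sf)$ has positive derivative and $\ell(sf)$ has negative derivative. Hence there is a unique $\mu=\mu(f)>0$ for which

$$\mathcal L_\mu=\mathcal I+\ell/(2\mu)$$

has zero derivative at $f$ in the direction $f$.

A bank has *order $r$* if $f_k=E\Phi^k\Gamma$ for a stable matrix $\Phi$ of size at most $r$.

**Lemma 1.** *Every agent of dimension $r$ and finite capacity has the same capacity and loss as a bank of order $r$. A bank with $p$ nonzero rows and $f_k=0$ for $k\ge N$ is equivalent to an agent of dimension $pN$. Consequently,*

$$\ell_\infty=\inf\{\ell(f):\mathcal I(f)\le B\}<\operatorname{tr}\Lambda .$$

*Proof.* Split the agent's state into its signal part $\sum_j\Phi^j\Gamma Y_{t-j}$ and its noise part. The noise covariance $D$ satisfies $\Phi D\Phi^\top\preceq D$, so its range is $\Phi$-invariant. Finite capacity forces the signal part, and hence the range of $\Gamma$, into the range of $D$.

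Restrict to this range and choose coordinates with $D=I$. Then $\Phi$ is a contraction. With $E=(I-\Phi^\top\Phi)^{1/2}$, the map $v\mapsto(E\Phi^kv)_{k\geq0}$ is an isometry. The bank $f_k=E\Phi^k\Gamma$ observes this isometric image of the signal part in standard noise, which proves the first claim.

For the second claim, drop the coordinates that contain only noise. Finitely supported banks are dense, and scaling down restores the capacity constraint, so the two infima agree. Finally, the bank whose only term is a small multiple $f_0$ of $I_m$ has loss below $\operatorname{tr}\Lambda$. ∎

Call a bank *optimal* if it attains this infimum. The next lemma is proved in Appendix A.

**Lemma 2.** *Every minimizing sequence of banks has a subsequence that, after rotations, converges in norm to an optimal bank. Every optimal bank has capacity exactly $B$.*

**Lemma 3.** *Let $f^*$ be optimal, and let $f$ be near $f^*$ with $\mathcal I(f)=B$. The derivative of $\mathcal L_{\mu(f)}$ at $f$ has norm $O\big(\sqrt{\ell(f)-\ell_\infty}\big)$. In particular, it vanishes for $f=f^*$.*

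*Proof.* For $f'$ near $f^*$, define the smooth function $s(f')$ by $\mathcal I(s(f')f')=B$. Put $\mu=\mu(f)$. The function $f'\mapsto\mathcal L_\mu(s(f')f')$ has the same derivative at $f$ as $\mathcal L_\mu$, by the choice of $\mu$. Its second derivative is bounded near $f^*$. It never falls more than $(\ell(f)-\ell_\infty)/(2\mu)$ below its value at $f$. One gradient step gives the bound. ∎

## 5 The optimality equation

### 5.1 Conditioning on future observations

Let $\mathcal F_t$ be the closed linear span of the coordinates of $S_t$ and $Y_{>t}$. The incremental update gives $\mathcal F_t\subset\mathcal F_{t-1}$. Write $R_th=h-\mathbb E[h|\mathcal F_t]$.

By the Kalman recursion, $Y_{>t}$ is equivalent to the sequence $(CAK^jx_t+\iota_{t+1+j})_{j\ge0}$. Here the innovations $\iota$ are white and independent of $(H_t,S_t)$. So $Y_{>t}$ is a measurement of $x_t$ with information matrix

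$$G=\sum_{j\ge0}(K^\top)^jA^\top C^\top(CPC^\top+\Sigma_\nu)^{-1}CAK^j .$$

In particular, $\mathbb I(S_t,Y_{>t};H_t)$ is finite. By data processing, there is therefore a $c>0$ with

$$\operatorname{Var}[R_th]\ge c\operatorname{Var}[h]\quad\text{for every linear functional } h \text{ of } H_t. \tag{1}$$

Define

$$Q=\operatorname{Cov}[x_t|\mathcal F_t]=(\Delta^{-1}+G)^{-1},\qquad q_k=\operatorname{Cov}[X_{t,k},x_t|\mathcal F_t],\qquad \hat\Sigma_X=\operatorname{Cov}[X_t|Y_{>t}].$$

For $h$ linear in the observations, Gaussian conditioning gives

$$\operatorname{Cov}[X_t,h|\mathcal F_t]=(I+\hat\Sigma_X)^{-1}\operatorname{Cov}[X_t,h|Y_{>t}]. \tag{2}$$

Thus $q_k^\top$ is the coefficient of $S_{t,k}$ in $\mathbb E[x_t|\mathcal F_t]$. The chain rule $\mathcal I=\mathbb I(S_t;H_t|Y_{>t})+\mathbb I(S_t;Y_{>t})$ reads

$$2\mathcal I=\log\det(I+\hat\Sigma_X)+\log\det(I+G\Lambda)-\log\det\Delta+\log\det Q. \tag{3}$$

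The part of $x_t$ that is forgotten at time $t$ is

$$e_t=(R_t-R_{t-1})x_t=R_tx_t-KR_{t-1}x_{t-1}\in\mathcal F_{t-1}\ominus\mathcal F_t .$$

The $e_t$ are white, and $R_tx_t=\sum_{j\geq0}K^je_{t-j}$. Finally, set

$$\Omega=\operatorname{Cov}[e_t]=Q-KQK^\top,\qquad W=Q^{-1}(Q-\Delta+\Delta^2/\mu)Q^{-1}, \tag{4}$$

$$q(z)=\sum_{k\geq0}q_kz^k,\qquad a(z)=q(z)(zI-K^\top)=\sum_{n\geq0}a_nz^n .$$

Both series converge for $|z|<1$.

### 5.2 A differential equation for the weights

**Theorem 4 (Optimality equation).** *Let $\mathcal I(f)\le B$ and $\mu>0$, and let $\varepsilon$ be the norm of the derivative of $\mathcal L_\mu$ at $f$. Then*

$$\|a'(z)-q(z)W(I-zK)^{-1}\Omega\|=O(\varepsilon)\qquad(|z|\le\tfrac12), \tag{5}$$

*with a constant depending only on the system and $B$. In particular, an optimal bank, with $\mu=\mu(f)$, satisfies*

$$a'(z)=a(z)\,(zI-K^\top)^{-1}W(I-zK)^{-1}\Omega. \tag{6}$$

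*Proof. Step 1: the gradient.* We use dots for first variations. Since $\dot\Delta=\Delta Q^{-1}\dot QQ^{-1}\Delta$, equation (3) gives

$$2\dot{\mathcal L}_\mu=\big(\log\det(I+\hat\Sigma_X)\big)^{\cdot}+\operatorname{tr}W\dot Q .$$

By (2), the first term is $2\mathbb E[(R_tX_t)^\top\dot X_t]$. The regression coefficients may be held fixed when differentiating $Q$, so $-\dot Q$ is $\sum_kq_k^\top\mathbb E[\dot X_{t,k}(R_tx_t)^\top]$ plus its transpose. Therefore

$$\dot{\mathcal L}_\mu=\sum_k\mathbb E[\zeta_{t,k}^\top\dot X_{t,k}],\qquad \zeta_{t,k}=R_t(X_{t,k}-q_kWx_t).$$

For $h$ with coordinates in some $\mathcal F_{-n}$, define

$$\psi(h)=\sum_{k\ge0}\mathbb E[\zeta_{-k,k}h^\top].$$

Only the terms with $k<n$ can be nonzero, because $\zeta_{t,k}\perp\mathcal F_t$ and $\zeta_{t,k}$ involves no noise $\xi_s$ with $s<t$. More precisely, we use the following two facts:

- $\mathbb E[\zeta_{-k,k}Y_s^\top]=0$ when $s>-k$;
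- $\mathbb E[\zeta_{-k,k}h^\top]=0$ when $h\in\mathcal F_{-n}$ and $k\ge n$, since then $\mathcal F_{-n}\subset\mathcal F_{-k}$.

By stationarity, the partial derivative of $\mathcal L_\mu$ with respect to $f_n$ is $g_n=\psi(Y_{-n})$. Hence $\varepsilon^2=\sum_{n\geq0}\|g_n\|^2/(n+1)$. Also $g_n=0$ for $n<0$.

*Step 2: $\psi$ is small on the discarded registers.* Let $V_t=S_{t,0}=X_{t,0}+\xi_t$ and

$$\beta_{k,l}=\mathbb E[\zeta_{t,k}X_{t,l}^\top]=\operatorname{Cov}[X_{t,k},X_{t,l}|\mathcal F_t]-q_kWq_l^\top=\beta_{l,k}^\top .$$

If $k\ge n$, then $\zeta_{-k,k}\perp S_{-k,k-n}$ gives $\mathbb E[\zeta_{-k,k}\xi_{-n}^\top]=-\beta_{k,k-n}$. If $k<n$, then $\zeta_{-k,k}$ is independent of $\xi_{-n}$. So for every integer $n$,

$$\psi(V_{-n})=\tau_n-\sigma_n,\qquad \tau_n=\sum_{j\ge0}g_{n+j}f_j^\top,\qquad \sigma_n=\sum_{k\ge\max(n,0)}\beta_{k,k-n}.$$

The underlying sums converge absolutely by Cauchy–Schwarz. Indeed, $\sum_{k,s}\|\mathbb E[\zeta_{-k,k}Y_s^\top]\|^2<\infty$ by the bound on the spectral density, and $f_j$ occurs only with $k\le n+j$.

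We have $\sigma_n=\sigma_{-n}^\top$. For $n\ge0$ we also have $\psi(V_n)=0$, because $V_n\in\mathcal F_0$. Thus $\sigma_{-n}=\tau_{-n}$, and

$$\psi(V_{-n})=\tau_n-\tau_{-n}^\top,\qquad \|\psi(V_{-n})\|\le2\sqrt{n+1}\,\varepsilon\|f\| .$$

*Step 3: $\psi$ is small on $\mathcal F_{-n}$.* Let $n\ge1$. The update rule gives

$$S_{-n,k}=V_{k-n}-\sum_{i=1}^kf_{k-i}Y_{i-n}.$$

Since $\operatorname{tr}\Sigma_X\le e^{2B}-1$, we have $\|f\|=O(1)$. By Step 2 and the triangle inequality, the sequences $(\psi(S_{-n,k}))_{k\geq0}$ and $(\psi(Y_s))_{s>-n}$ have $\ell^2$ norms $O(n\varepsilon)$.

Let $h=u^\top S_{-n}+v^\top Y_{>-n}$ have unit variance. The independent noise in $S_{-n}$ gives $\|u\|\le1$. Then $u^\top S_{-n}$ has variance at most $e^{2B}$, and the lower bound on the spectral density gives $\|v\|=O(1)$. So $\psi$ has norm $O(n\varepsilon)$ on $\mathcal F_{-n}$.

*Step 4: evaluation.* Note that $\zeta_{-k,k}=-R_{-k}\xi_0-q_kWR_{-k}x_{-k}$. For $h\in\mathcal F_{-n}\ominus\mathcal F_{1-n}$ with $n\ge1$, it follows that

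$$\psi(h)=-n\,\mathbb E[\xi_0h^\top]-\sum_{k<n}q_kWK^{n-1-k}\,\mathbb E[e_{1-n}h^\top]. \tag{7}$$

Since $\mathbb E[\xi_{t+k}(R_tx_t)^\top]=-q_k$, we have

$$-\mathbb E[\xi_0e_{1-n}^\top]=q_{n-1}-q_nK^\top=a_n .$$

So $\psi(e_{1-n})$ is the coefficient of $z^{n-1}$ in $a'-qW(I-zK)^{-1}\Omega$. It is $O(n\varepsilon)$ by Step 3, which proves (5). Lemma 3 then gives (6). ∎

**Theorem 5 (Structure of an optimal bank).** *Every optimal bank has the following properties.*

1. *$\Omega\succ0$, and*
$$R_tX_{t,k}=\sum_{j\ge0}a_{k+1+j}\,\Omega^{-1}e_{t-j}. \tag{8}$$
2. *After a rotation, $f$ and $a$ have $p$ nonzero rows, where $1\le p\le d$, and these rows of $a$ are linearly independent.*
3. *$\|f_k\|=O(\varrho^k)$ for every $\varrho>\rho(K)$.*
4. *$\operatorname{tr}WQ\le d$.*

*Proof.* (1) Here $\psi=0$. By (7), the projection of $\xi_0$ on $\mathcal F_{-n}\ominus\mathcal F_{1-n}$ lies in the span of $e_{1-n}$. Also $\xi_0=V_0-X_{0,0}$ lies in the closure of $\bigcup_n\mathcal F_{-n}$. As $R_tX_{t,k}=-R_t\xi_{t+k}$, this proves (8) with a pseudoinverse in place of $\Omega^{-1}$.

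Suppose $\mathbb E[e_tY_t^\top]v=0$. Since $Y_t\in\mathcal F_{t-1}$, the variable $v^\top Y_t$ is orthogonal to every $e_s$ with $s\le t$. It is therefore orthogonal to $R_tx_t$ and $R_tX_t$. By (2), it is independent of $S_t$ given $Y_{>t}$. Consequently,

$$0=\operatorname{Cov}[x_t,v^\top Y_t|\mathcal F_t]=\operatorname{Cov}[x_t,v^\top Y_t|Y_{>t}]=(I+\Lambda G)^{-1}\Sigma C^\top v .$$

So the kernel of $\mathbb E[e_tY_t^\top]$ lies in $\ker C^\top$. That matrix has rank $d$, and hence $\Omega\succ0$.

(2) The rows of $a$ solve the linear equation (6), so they span a space of dimension $p\le d$. Rotate so that the other rows vanish. By (8) and (1), the same rows of $f$ vanish. Since $f\ne0$, we have $p\ge1$.

(3) The coefficient in (6) is holomorphic for $\rho(K)<|z|<1/\rho(K)$. So $a$ extends to $|z|<1/\rho(K)$, and $\|a_k\|=O(\varrho^k)$. Equations (8) and (1) transfer this bound to $X_{t,k}$, and hence to $f_k$.

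(4) Since $KQK^\top\preceq Q$, we can choose $E$ with $E^\top E=Q^{-1}-K^\top Q^{-1}K$. For $\eta\ge0$, append the rows $\sqrt\eta\,EK^kL$ to $f_k$. This adds an independent measurement of $x_t$ with information matrix $\eta Q^{-1}$. It divides $Q$ by $1+\eta$ and adds $\frac d2\log(1+\eta)$ to $\mathbb I(S_t;H_t|Y_{>t})$. Thus $\mathcal L_\mu$ changes by

$$\tfrac\eta2(d-\operatorname{tr}WQ)+O(\eta^2).$$

Scaling by $1+O(\eta)$ restores capacity $B$ and, by the choice of $\mu$, changes $\mathcal L_\mu$ by $O(\eta^2)$. By optimality, the total change is nonnegative. ∎

## 6 Rational solutions

In this section, $K$ has distinct nonzero eigenvalues $b_1,\dots,b_d$, with spectral projections $\Pi_i$. Let $T$ solve $T=W+K^\top TK$. From $W=T(I-zK)+(zI-K^\top)TK$, equation (6) becomes

$$a'=a\sum_{i=1}^d\left[\frac{\Pi_i^\top T\Omega}{z-b_i}-\frac{T\Pi_i\Omega}{z-1/b_i}\right]. \tag{9}$$

The coefficient has only simple poles, so the equation is Fuchsian. Infinity is an ordinary point, because the coefficient in (6) is $O(z^{-2})$. Solutions of such an equation grow at most polynomially at its singular points, so a single-valued solution is rational (Coddington and Levinson, 1955, Chapter 4).

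The residues have rank at most one. Their traces are $\pm\gamma_i$, where

$$\gamma_i=\operatorname{tr}T\Pi_i\Omega,\qquad \sum_i\gamma_i=\operatorname{tr}T\Omega=\operatorname{tr}WQ. \tag{10}$$

**Remark.** The prediction of a bank is $\Delta Q^{-1}\sum_kq_k^\top S_{t,k}$, so (9) is an equation for its readout weights. A singularity $(1-b_iz)^{-\gamma_i}$ corresponds to weights of the form $k^{\gamma_i-1}b_i^k$. The Kalman filter has only the pure exponentials $b_i^k$.

**Theorem 6 (Fast approximation forces rationality).** *Suppose there is no $c>0$ such that $\ell_r-\ell_\infty\ge c^r$ for all $r\ge1$. Then some optimal bank has a rational $a$.*

*Proof.* For each $j$, Lemma 1 gives a feasible bank $f^{(j)}$ of some order $r_j\ge1$ with loss below $\ell_\infty+j^{-r_j}$. Scale it up to capacity $B$. By Lemma 2, we may assume that $f^{(j)}$ converges to an optimal bank $f$. The matrices $W_j,\Omega_j$ then converge to those of $f$, and $a^{(j)}\to a$ locally uniformly in the unit disc.

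Let

$$D_j=a^{(j)\prime}-q^{(j)}W_j(I-zK)^{-1}\Omega_j,\qquad \chi_j(z)=\det(I-z\Phi_j).$$

The function $q^{(j)}$ is $E_j(I-z\Phi_j)^{-1}$ times a constant matrix. So $\chi_j^2\det(I-zK)D_j$ is a polynomial of degree at most $2r_j+d$. By Lemma 3 and (5), it is at most $(\kappa/\sqrt j)^{r_j}$ on $|z|\le\frac12$, for some constant $\kappa$. By Cauchy's estimates, the same holds on any fixed disc $|z|\le R$, with a larger $\kappa$.

Take a closed polygon in $|z|<R$ with alternating horizontal and vertical edges. Assume that it has a vertex in the open unit disc and avoids the singular points of (9). We perturb it so that $\chi_j$ is not too small on it.

Each factor $1-\phi z$ of $\chi_j$ has modulus at least $\frac12$ if $|\phi|\le1/(2R)$, and at least $|z-1/\phi|/(2R)$ otherwise. By Chebyshev's bound, a monic real polynomial of degree $n$ has modulus at least $(\eta/4)^n$ somewhere in every interval of length $\eta$. Apply this to the real parts, and to the imaginary parts, of the points $1/\phi$. For a fixed small $\eta$, we can then move each edge by at most $\eta$ so that $|\chi_j|\ge c_1^{r_j}$ on the new polygon, with $c_1>0$ independent of $j$.

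Hence $D_j\to0$ uniformly on the perturbed polygons. Pass to a subsequence along which the polygons converge. Each $a^{(j)}$ is rational, so it returns to its initial value around its polygon. By Grönwall's inequality, the solution $a$ of (9) also returns to its initial value around the limiting polygon.

Every homotopy class of loops arises in this way. So $a$ is single-valued, and therefore rational. ∎

A rational $a$ can have poles only at the points $1/b_i$, because it is holomorphic in the unit disc. We also record that

$$\text{every nonzero linear combination of the rows of a rational } a \text{ has a pole.} \tag{11}$$

Indeed, a combination without poles is a constant $v^\top$. Since $q$ is holomorphic in the unit disc, so is $v^\top(zI-K^\top)^{-1}$. This forces $v=0$.

**Theorem 7 (All poles present).** *If an optimal bank has a rational $a$ with a pole at every $1/b_i$, then (WF) holds.*

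*Proof.* Let the pole at $1/b_i$ have order $n_i\ge1$ and leading coefficient $\alpha_i$. Equation (9) gives $n_i\alpha_i=\alpha_iT\Pi_i\Omega$. So $n_i=\gamma_i$, and $\alpha_i$ has the right factor $\Pi_i\Omega$.

By (10) and Theorem 5, $\sum_in_i\le d$. Every pole is therefore simple. It follows that $a_{n+1}=EK^n\Omega$ for all $n\ge0$, where $E$ is real and $E\Pi_i\ne0$ for each $i$. In particular, $(E,K)$ is observable.

By (8), $R_t(X_{t,k}-EK^kx_t)=0$. By (1), $X_{t,k}=EK^kx_t$, so $q_k=EK^kQ$. Equation (6) now reads

$$E(I-zK)^{-1}(I-QW)(I-zK)^{-1}\Omega=0 .$$

Since $\Omega\succ0$ and $(E,K)$ is observable, $W=Q^{-1}$. By (4), $\Delta=\mu I$.

The state is a measurement of $x_t$ with information matrix $J=\sum_k(K^\top)^kE^\top EK^k$. This matrix satisfies $J\succ0$ and $K^\top JK\preceq J$. Moreover, $J=\mu^{-1}I-\Lambda^{-1}$ and $B=\frac12\log\det(\Lambda/\mu)$. So $\mu=\mu_B$ and $J=J_B$. ∎

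The remaining case is exceptional. Its proof is a dimension count, given in Appendix B. "Almost every system" refers to Lebesgue measure on $(A,C,\Sigma_\omega,\Sigma_\nu)$, for fixed $m\ge d$.

**Theorem 8 (A missing pole is exceptional).** *For almost every system, $K$ has distinct nonzero eigenvalues, and there are only countably many $B$ at which an optimal bank has a rational $a$ that is holomorphic at some $1/b_i$.*

## 7 Optimal state dimension

**Theorem 9 (Dimension dichotomy).** *Fix $m\ge d$. For almost every system and all but countably many $B>0$, the following holds.*

1. *If (WF) holds, an agent of dimension $d$ is optimal among all agents.*
2. *If (WF) fails, then for every $\varrho\in(\rho(K),1)$ there are constants $c,\kappa>0$ such that*
$$c^r\le\ell_r-\ell_\infty\le\kappa\,\varrho^{2r/d}\qquad\text{for all } r\ge1 .$$
*In particular, no finite-dimensional linear Gaussian agent is optimal. The least dimension that achieves loss $\ell_\infty+\delta$ is $\Theta(\log(1/\delta))$ as $\delta\to0$.*

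*Proof.* The first part is the result of Wen et al. recalled in Section 3.2.

For the upper bound, take an optimal bank with at most $d$ rows (Theorem 5). Truncate it at $N=\lfloor r/d\rfloor$ and rescale it to capacity $B$. For large $r$, this moves the bank by $O(\varrho^N)$ in norm, by Theorem 5 with a slightly smaller $\varrho$. The derivative of $\mathcal L_\mu$ vanishes at the optimum, so the loss rises by $O(\varrho^{2N})$. By Lemma 1, the result is an agent of dimension at most $r$. Enlarging $\kappa$ covers small $r$.

If the lower bound failed for every $c>0$, Theorem 6 would give an optimal bank with a rational $a$. Outside the exceptional set of Theorem 8, this $a$ has all $d$ poles. Theorem 7 would then imply (WF). ∎

**Remark.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda$. Condition (WF) fails whenever

$$B\le B_0=\tfrac12\sum_i\log(\lambda_i/\lambda_d),$$

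and $B_0>0$ for almost every system with $d\ge2$. Below $B_0$, water-filling suggests that the agent should discard a coordinate. Generically, the best linear agent there needs infinitely many.

**Remark.** The exceptional set of systems cannot be removed. For diagonal systems, Wen et al. find an optimal agent of dimension at most $d$ at every capacity.

### 7.1 Two-dimensional systems

For an open set of planar systems there are no exceptions.

**Corollary 10.** *If $d=2$ and $K$ has non-real eigenvalues, the conclusion of Theorem 9 holds for every $B>0$.*

*Proof.* By (11), a rational $a$ has a pole. Its Taylor coefficients are real, so it also has the conjugate pole. Theorem 7 therefore applies without Theorem 8. ∎

### 7.2 Example

The coupled block in Case 4 of Wen et al. is the system

$$A=\begin{pmatrix}\alpha&\beta\\0&\alpha\end{pmatrix},\qquad C=\Sigma_\omega=\Sigma_\nu=I,$$

with $\alpha=0.95$ and $\beta=0.05$. Put $w=(1-\alpha z)(1-\alpha/z)$. Taking determinants in the innovations factorization of the spectral density gives

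$$\det(I+P)\det(I-zK)\det(I-K/z)=\det\big[I+(I-zA)(I-A^\top/z)\big]=(1+w)^2+\beta^2 .$$

For $\beta\ne0$, the right side has no real zero. For $\alpha\ne0$, the matrix $K=(I+P)^{-1}A$ is invertible. So $K$ has non-real eigenvalues whenever $0<|\alpha|<1$ and $\beta\ne0$, and Corollary 10 applies however weak the coupling is.

For the stated values, $\Lambda$ has eigenvalues of about $17.8$ and $6.6$, so $B_0\approx0.5$ nats. At every positive capacity up to $B_0$, no finite-dimensional linear Gaussian agent is optimal for this block.

## 8 Concluding Remarks

For generic systems, the conditions of Wen et al. mark exactly where a finite-dimensional linear Gaussian agent can be optimal. Where they fail, the best linear agent is an infinite bank whose weights solve (6). Truncating it gives an agent with the smallest possible order of dimension.

The results have two limits. First, we do not claim that $\ell_\infty$ is optimal among nonlinear or time-varying agents when (WF) fails. The suboptimality of finite-dimensional linear Gaussian agents does not depend on that question. Second, we do not cover $\operatorname{rank}C<d$ or repeated eigenvalues of $K$. In particular, Section 7.2 treats one block of Case 4, not the full system of 100 copies.

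## Appendix A. Existence of an optimal bank

We prove Lemma 2. An optimal bank has capacity $B$, since otherwise scaling it up would reduce its loss.

A minimizing sequence $f^{(j)}$ is bounded, because $\operatorname{tr}\Sigma_X\le e^{2B}-1$. By Gram–Schmidt, rotate so that $f_k^{(j)}$ is supported on the first $m(k+1)$ rows. Pass to a subsequence with $f_k^{(j)}\to f_k$ for every $k$. The weights $k+1$ in the norm give $\sum_k\|f_k^{(j)}-f_k\|^2\to0$. So each $X_{t,k}^{(j)}$ converges in $L^2$. The information in the first $N$ registers therefore converges, and $\mathcal I(f)\le B$.

If $h$ has summable covariances with $(Y_s)$, then $\mathbb E[X_t^{(j)}h^\top]\to\mathbb E[X_th^\top]$ in norm, by Young's convolution inequality. This applies to $h=x_t$ and to $h=Y_s$. Now

$$\operatorname{tr}\Lambda-\ell(f)=\max_w\big\{2\langle w,\Sigma_{Xx}\rangle-\|w\|^2-\mathbb E\|w^\top X_t\|^2\big\}.$$

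The maximizers $w_j$ for $f^{(j)}$ are bounded, so we may assume that they converge weakly to some $w$. Testing against each $Y_s$ shows that $w_j^\top X_t^{(j)}$ converges weakly to $w^\top X_t$. Weak lower semicontinuity of norms gives $\ell(f)\le\ell_\infty$. Hence $f$ is optimal and $\mathcal I(f)=B$.

Conditioning on the first $N$ registers divides the variance of a linear functional of $H_t$ by at most $e^{2B}$. The chain rule thus gives

$$B\ge\mathbb I\big(S^{(j)}_{t,<N};H_t\big)+\tfrac12\log\Big(1+e^{-2B}\sum_{k\ge N}\mathbb E\|X_{t,k}^{(j)}\|^2\Big).$$

As $j\to\infty$ and then $N\to\infty$, the first term tends to $B$, so the tail sum tends to zero. Therefore $X_t^{(j)}\to X_t$ in $L^2$, which means that $f^{(j)}\to f$ in norm. ∎

## Appendix B. The exceptional set

We prove Theorem 8. We use standard facts on semialgebraic sets, in particular that a semialgebraic map cannot increase dimension (Bochnak et al., 1998). Put $s=d(d+1)/2$.

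Suppose that $K$ has distinct nonzero eigenvalues and that an optimal bank has a rational $a$, with $p$ independent rows. Let $\mathcal P$ be the set of $i$ for which $a$ has a pole at $1/b_i$, and suppose $|\mathcal P|<d$. As in Theorem 7, the pole order $n_i$ equals $\gamma_i$.

### B.1 Normal form

Set $\mathsf K=\Omega^{-1/2}K\Omega^{1/2}$, $\mathsf W=\Omega^{1/2}W\Omega^{1/2}$ and $u=a\Omega^{-1/2}$. Then $u'=uN$, where

$$N(z)=(zI-\mathsf K^\top)^{-1}\mathsf W(I-z\mathsf K)^{-1}=\sum_i\left[\frac{N_i}{z-b_i}-\frac{N_i^\top}{z-1/b_i}\right].$$

The range of $N_i$ lies in the $i$th eigenline of $\mathsf K^\top$. The matrix $\mathsf T=\sum_iN_i$ satisfies $\mathsf W=\mathsf T-\mathsf K^\top\mathsf T\mathsf K$. Also $N(1/z)^\top=z^2N(z)$. So if $Z(z)$ is a local fundamental matrix, then so is $Z(1/z)^{-\top}$.

For $i\in\mathcal P$, the residue at $1/b_i$ has eigenvalues $-n_i,0,\dots,0$. None is a positive integer. The power series method therefore gives $d-1$ holomorphic solutions whose values at $1/b_i$ span the left kernel of the residue. Together with a row of $u$ that has the pole, they form a fundamental matrix. It equals $\operatorname{diag}((z-1/b_i)^{-n_i},1,\dots,1)$ times a holomorphic invertible matrix.

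This has two consequences. First, holomorphy at $1/b_i$ is a single linear condition on solutions, so (11) gives $p\le|\mathcal P|$. Second, by reflection, there is a fundamental matrix near $b_i$ of the form

$$Z_i(z)=\operatorname{diag}\big((z-b_i)^{n_i},1,\dots,1\big)\,U_i(z),$$

with $U_i$ holomorphic and invertible.

### B.2 Removing the poles

Consider the row vectors $h$ in the Hardy space $H^2$ for which $hZ_i^{-1}$ is holomorphic at $b_i$ for all $i\in\mathcal P$. They form a shift-invariant subspace of codimension $\sum_{\mathcal P}n_i$.

By the Beurling–Lax theorem, this subspace is $H^2\Theta$, where $\Theta$ is a square rational inner function of degree $\sum_{\mathcal P}n_i$. The normalization $\Theta(1)=I$ makes $\Theta$ unique. Uniqueness makes it real, so $\Theta(1/z)^\top=\Theta(z)^{-1}$. Counting the zeros of $\det\Theta$ shows that $Z_i\Theta^{-1}$ is holomorphic and invertible at $b_i$. It also shows that $\Theta$ is holomorphic and invertible away from the points $b_i^{\pm1}$, $i\in\mathcal P$.

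The function $\tilde u=u\Theta^{-1}$ solves $\tilde u'=\tilde u\tilde N$, where

$$\tilde N=\Theta N\Theta^{-1}-\Theta'\Theta^{-1}.$$

By construction and reflection, $\tilde N$ is holomorphic at $b_i^{\pm1}$ for $i\in\mathcal P$. It is $O(z^{-2})$ at infinity. Hence

$$\tilde N(z)=\sum_{j\notin\mathcal P}\left[\frac{\tilde N_j}{z-b_j}-\frac{\tilde N_j^\top}{z-1/b_j}\right],\qquad \tilde N_j=\Theta(b_j)N_j\Theta(b_j)^{-1},$$

and $\sum_j\tilde N_j$ is symmetric. The function $\tilde u$ has no poles on the sphere, so it is a constant real matrix of rank $p$. Therefore $\tilde u\tilde N_j=\tilde u\tilde N_j^\top=0$.

This transformation can be reversed. Let $v_i$ be the first row of $Z_i\Theta^{-1}$. It solves $v_i'=v_i\tilde N$, so up to scale it is determined by $\tilde N$ and the line through $v_i(b_i)$. For column vectors,

$$\Theta H^2=\{h:\ v_ih \text{ vanishes to order at least } n_i \text{ at } b_i \text{ for all } i\in\mathcal P\}.$$

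Together with $\Theta(1)=I$, this determines $\Theta$. Only finitely many Taylor coefficients of the $v_i$ are involved, so the dependence is semialgebraic.

### B.3 Counting parameters

Put $n=d-p\ge1$, and let $k$ be the number of nonzero $\tilde N_j$. Then $k\le d-|\mathcal P|\le n$.

Fix the discrete data: the pattern of conjugate eigenvalues, the set $\mathcal P$, the orders $n_i$, the rank $p$, and the set of zero residues. There are countably many choices. Complex data come in conjugate pairs, so we count one real parameter per complex parameter per index.

By B.1 and B.2, the following data determine $(\mathsf K,\mathsf W,u)$, up to a rotation of the rows of $u$.

| Data | Parameters |
|---|---|
| The eigenvalues $b_i$ | $d$ |
| The matrix $\tilde u^\top\tilde u$, of rank $p$ | $s-n(n+1)/2$ |
| The line of $v_i(b_i)$ for each $i\in\mathcal P$, and the eigenline of $\mathsf K^\top$ for each zero residue | $(d-k)(d-1)$ |
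| The nonzero residues $\tilde N_j$ | at most $k(n-1)+k(k+1)/2$ |

To check the last entry, write $\tilde N_j=y_jw_j^\top$. Both vectors lie in the $n$-dimensional kernel of $\tilde u$. Suppose the $y_j$ span a space of dimension $l\le k$. That space takes $l(n-l)$ parameters, and the lines of the $y_j$ take $k(l-1)$. Symmetry of $\sum_jy_jw_j^\top$ leaves $(k-l)n+l(l+1)/2$ parameters for the $w_j$. The sum is $k(n-1)+kl-l(l-1)/2$, which is largest at $l=k$.

The table therefore totals at most

$$d^2+s-kp-\tfrac12\big[n(n+1)-k(k+1)\big]\le d^2+s-1 .$$

Now add the $s+1$ parameters $\mathsf D=\Omega^{-1/2}\Delta\Omega^{-1/2}$ and $\mu$. We claim that all these data determine $(K,G,\Lambda,B)$. With $\mathsf Q=\sum_j\mathsf K^j(\mathsf K^\top)^j$, equation (4) reads

$$\mathsf Q\mathsf W\mathsf Q=\mathsf Q-\mathsf D+\mathsf D\,\Omega\,\mathsf D/\mu .$$

This determines $\Omega$, and hence $K$, $Q$, $\Delta$, $G=Q^{-1}-\Delta^{-1}$, $a$ and the column $q=(q_k)_k$. Equation (8) determines $\Xi=\operatorname{Cov}[X_t|\mathcal F_t]$. By (2),

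$$I-\Xi=(I+\hat\Sigma_X)^{-1},\qquad (\Lambda^{-1}+G)^{-1}=Q+q^\top(I-\Xi)^{-1}q .$$

This gives $\Lambda$, and (3) gives $B$. In a state-space realization of the rational function $a$, all infinite sums here are solutions of finite Stein equations. So $(K,G,\Lambda,e^{2B})$ depends semialgebraically on the data.

The exceptional quadruples thus lie in countably many semialgebraic sets of dimension at most $d^2+2s$. This is the dimension of the space of triples $(K,G,\Lambda)$. Each of these sets therefore has a finite fibre over almost every triple.

### B.4 Returning to the system parameters

It remains to show that the map $(A,C,\Sigma_\omega,\Sigma_\nu)\mapsto(K,G,\Lambda)$ pulls null sets back to null sets. This also shows that $K$ almost always has distinct nonzero eigenvalues.

The map is real analytic on the connected set where $\rho(A)<1$, $\Sigma_\omega,\Sigma_\nu\succ0$ and $C$ is arbitrary. It suffices to find one point at which it is a submersion, for it is then a submersion almost everywhere.

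For $(K,M,P)$ near $(0,I,2I)$, define a system by

$$A=PM^{-1}K,\qquad C=(I,\ 0)^\top,\qquad \Sigma_\omega=P-AMA^\top,\qquad \Sigma_\nu=\operatorname{diag}\big((M^{-1}-P^{-1})^{-1},I\big).$$

This system has the given $K$, $M$ and $P$, and

$$G-K^\top GK=K^\top M^{-1}(P-M)M^{-1}K,\qquad \Lambda=A\Lambda A^\top+P-M .$$

At $K=0$ we have $\Lambda=P-M$. So the map

$$(K,M,P)\mapsto\big(K,\ M^{-1}(P-M)M^{-1},\ \Lambda\big)$$

has an invertible derivative at $(0,I,2I)$, and hence at all nearby points. When $K$ is invertible, the middle entry and $G$ are related by an invertible linear map that depends smoothly on $K$. Any nearby point with $K$ invertible therefore gives the required submersion. ∎
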